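# THE NUMBER OF GRADIENT EVALUATIONS NEEDED FOR NONLINEAR MINIMAX PROBLEMS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how much can be saved, in the worst case, by evaluating only some of the gradients of a minimax problem. The $m$ functions may be nonconvex and have $L$-Lipschitz gradients. The dimension is unrestricted, and only evaluations are counted. Let $T=L\Delta/\varepsilon^2$, where $\Delta$ bounds the initial optimality gap and $\varepsilon$ is the stationarity tolerance, and let $m$ and $T$ exceed absolute constants. Deterministic algorithms need of order $mT$ gradients, however many function values they use. For randomised algorithms the exact order is $m+m^{2/3}T$. For $r\ge1$, we give an algorithm that evaluates the vector of function values $O(rT\log^{2/3}m)$ times and uses $O(m+m^{2/3}T+mTr^{-3/2})$ gradients. With $rT$ function evaluations this order of gradients is necessary, provided either that the values may carry an arbitrarily small error independent of the dimension, or that the algorithm stays in the span of the gradients it has seen.

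## 1. INTRODUCTION

A design that must meet many specifications at once is commonly sought by solving

$$(P)\qquad \min\{F(x)\mid x\in\mathbb R^n\},\qquad F(x)=\max\{f_j(x),\ j\in I\},\quad I=\{1,\dots,m\}. \tag{1.1}$$

Suppose that the gradients $g_j=\nabla f_j$ are $L$-Lipschitz and that $F(x^0)-\inf F\le\Delta$. Let $\Lambda$ be the unit simplex in $\mathbb R^m$. Relaxing the Karush-Kuhn-Tucker conditions, we call $x$ *$\varepsilon$-stationary* if some $\lambda\in\Lambda$ satisfies

$$\Big\|\sum_{j}\lambda_jg_j(x)\Big\|\le\varepsilon,\qquad \sum_j\lambda_j\big(F(x)-f_j(x)\big)\le\varepsilon^2/L. \tag{1.2}$$

Put $T=L\Delta/\varepsilon^2$. The basic sequential quadratic programming step minimises $\max_j\{f_j(x)+g_j(x)^\top d\}+L\|d\|^2/2$. By duality, it lowers $F$ by at least $\varepsilon^2/(2L)$ unless $x$ is $\varepsilon$-stationary. Thus $O(T)$ evaluations of $f=(f_1,\dots,f_m)$ and $O(mT)$ evaluations of individual gradients suffice (compare [6, 15]).

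Active set methods try to avoid the factor $m$. Zhou and Tits [17] use a small working set for problems with many functions. Hu and Hu [9] select the gradients by a pivoting operation and prove global and superlinear convergence. In their experiments they need more function evaluations than the method they compare with, and they attribute this to the reduction of the subproblem. This suggests two questions. How many gradients can any selection rule save? How many extra function evaluations must be paid for the saving?

The closest results known to us are the following. Subgradient methods avoid the factor $m$, but their bounds are of order $\varepsilon^{-4}$ and involve the size of the gradients [5]. For convex minimax problems, Carmon, Jambulapati, Jin and Sidford [2, 3] give upper and lower bounds that charge values and gradients alike, and [8] bounds the number of values separately. For an *average* of $m$ nonconvex functions, periodically refreshed gradients give $O(m+m^{2/3}T)$ [13], and this can be improved to $O(m+m^{1/2}T)$ [7]. For matrix games, Karmarkar, O'Carroll and Sidford [10] reach accuracy $\varepsilon$ with about $\varepsilon^{-2/3}$ products by the matrix and its transpose, matching the deterministic lower bound of [11]. In our setting, however, an exact product by the transposed Jacobian can cost $m$ gradients.

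In this paper, we answer both questions for bounds that hold in every dimension. The lower bounds assume that $m$ and $T$ exceed absolute constants.

1. No deterministic algorithm improves on the order $mT$, even with arbitrarily many exact function values (Theorem 4.1).
2. A randomised algorithm needs only $O(m+m^{2/3}T)$ gradients, and this order is optimal even with arbitrarily many exact values (Theorems 3.1 and 4.2). In particular, a maximum is strictly harder than an average.
3. For $1\le r\le m^{2/9}$, spending $O(rT\log^{2/3}m)$ function evaluations reduces the number of gradients to $O(m+mT/r^{3/2})$. No smaller order is possible with $rT$ function evaluations (Theorems 3.1 and 5.1). This last lower bound assumes either an arbitrarily small error in the values, independent of $n$, or that the algorithm moves only in the span of the observed gradients.

Our search direction combines the extragradient method [12], sampling of rows [4], and a quadratic correction of the weights as in [14]. The use of a learned low rank model, with a step size governed by the movement of the iterate, comes from [10]. The lower bounds borrow chain functions and random embeddings from [1], a deterministic adversary from [16], and randomly permuted chain links from [2]. Their main new ingredient is a clock variable, which slowly replaces the hidden part of every gradient so that the same $m$ functions obstruct the algorithm repeatedly.

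Section 2 states the algorithm and Section 3 bounds its cost. Section 4 bounds the number of gradients from below, and Section 5 brings in the number of function evaluations. Section 6 contains some closing comments.

## 2. ALGORITHM

The following assumptions are in force throughout.

**(H1)** Each $f_j$ has an $L$-Lipschitz gradient on $\mathbb R^n$.

**(H2)** $F(x^0)-\inf F\le\Delta$, and $T\ge1$, $m\ge2$.

A *gradient evaluation* returns $g_j(x)$ for one chosen pair $(j,x)$. A *function evaluation* returns $\tilde f(x)\in\mathbb R^m$, where $\tilde f$ is a fixed map with $\|\tilde f(x)-f(x)\|_\infty\le\tau\varepsilon^2/L$. Exact values correspond to $\tau=0$. We write $\tilde F=\max_j\tilde f_j$.

Given $m,L,\Delta,\varepsilon$ and $\tau$, an algorithm has the *guarantee* $(N_f,N_g)$ if the following holds for every $n$, every problem satisfying (H1) and (H2), and every such $\tilde f$. It makes at most $N_f$ function evaluations and $N_g$ gradient evaluations, and it returns an $\varepsilon$-stationary point with probability at least $1/2$. Both budgets are finite, and we regard them as enforced whatever answers the algorithm receives.

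A *span algorithm*, which may be randomised, keeps all its evaluation points and its output in $x^0$ plus the span of the gradients returned so far.

Replacing $f(x)$ by $(L/\varepsilon^2)f(x^0+\varepsilon x/L)$ shows that the attainable guarantees depend only on $m$, $T$ and $\tau$. In Sections 2 and 3 we therefore take $L=\varepsilon=1$ and $\Delta=T$. The letters $c,C$ denote positive absolute constants.

The algorithm has one parameter $K\in[1,T]$, which limits the age of a stored Jacobian. Put

$$\nu=1+\log m,\quad \delta=\frac{(K\nu)^{-2/3}}{10},\quad N=\Big\lceil\frac{16}{\delta}\Big\rceil,\quad b=\lceil40\delta K^2\rceil,\quad \zeta=\frac1{32},\quad h=\frac{\zeta}{2\sqrt N}, \tag{2.1}$$

and suppose that $\tau\le h^2/4$.

Fix a point $x$, and let $J$ be the matrix with rows $g_j(x)^\top$. Define

$$\ell(d)=\max_j\big(\tilde f(x)+Jd\big)_j,\qquad \ell^*=\min_{\|d\|\le1}\ell(d).$$

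The minimax theorem gives

$$\theta(x):=\tilde F(x)-\ell^*=\min_{\lambda\in\Lambda}\Big\{\|J^\top\lambda\|+\sum_j\lambda_j\big(\tilde F(x)-\tilde f_j(x)\big)\Big\}. \tag{2.2}$$

We wish to minimise $\ell$ approximately when $J$ is unknown, but a matrix $A$ is known for which every row of $E=J-A$ has norm at most $K/2$. No bound on $A$ is assumed. Two operations give information about $E$.

*Sampling from $p\in\Lambda$* means drawing $b$ independent indices with distribution $p$ and averaging the corresponding rows of $E$. This costs $b$ gradient evaluations, and the result $v$ satisfies

$$\mathbb E\,v=E^\top p,\qquad \mathbb E\,\|v-E^\top p\|^2\le K^2/(4b). \tag{2.3}$$

*Adjoining a vector* updates a subspace $V$ and a matrix $B$. If the vector lies in $V$, nothing is done. Otherwise $V$ is enlarged to contain it. With $e$ the new Gram-Schmidt basis vector, one function evaluation gives the update

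$$B:=B+\Big(\frac{\tilde f(x+he)-\tilde f(x)}{h}-Ae\Big)e^\top .$$

Let $\Pi$ be the projection onto the unit ball, and let $\operatorname{KL}(p,q)=\sum_jp_j\log(p_j/q_j)$.

**SAMPLING OPERATION SOP.**

STEP (i) Set $y_1=0$, $q_1=(1/m,\dots,1/m)$, $V=\{0\}$ and $B=0$. Perform Steps (ii)–(v) for $k=1,\dots,N$.

STEP (ii) Sample $u_k$ from $q_k$. Adjoin $y_k$ and $u_k$, and call the resulting matrix $B_k$.

STEP (iii) For $\eta\ge0$, let $(d(\eta),p(\eta))$ be the saddle point of

$$\min_{\|d\|\le1}\ \max_{p\in\Lambda}\ \eta\,p^\top\big(\tilde f(x)+(A+B_k)d\big)+\tfrac12\|d-y_k\|^2-\tfrac1\nu\operatorname{KL}(p,q_k), \tag{2.4}$$

and let $D(\eta)=\frac12\|d(\eta)-y_k\|^2+\frac1\nu\operatorname{KL}(p(\eta),q_k)$. If $D(2\delta)\le\delta$, set $\eta_k=2\delta$. Otherwise let $\eta_k$ be the least solution of $D(\eta)=\delta$. Write $d_k,p_k,D_k$ for the values at $\eta_k$.

STEP (iv) Sample $v_k$ from $p_k$. Adjoin $d_k$ and $v_k$, and call the resulting matrix $B_k'$. Let $s_{kj}$ be the norm of row $j$ of $B_k'-B_k$.

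STEP (v) Put $G_k=A^\top p_k+v_k$ and $\rho_k=\tilde f(x)+(A+B_k')d_k$. Set

$$y_{k+1}=\Pi(y_k-\eta_kG_k),\qquad q_{k+1,j}=\frac{q_{kj}}{Z_k}\exp\Big(\nu\eta_k\rho_{kj}-\frac{s_{kj}^2}{4K^2}\Big),$$

where $Z_k$ is chosen so that $q_{k+1}\in\Lambda$.

STEP (vi) Return $\bar d=\sum_k\eta_kd_k\big/\sum_k\eta_k$.

Step (iii) needs no evaluations. The next lemma collects the basic properties of the operation.

**LEMMA 2.1.** *Let $P_k,P_k'$ be the orthogonal projections onto $V$ after Steps (ii) and (iv). Then*

(i) *Step (iii) is well defined, $0<\eta_k\le2\delta$ and $D_k\le\delta$, and either $\eta_k=2\delta$ or $D_k=\delta$;*

(ii) *the rows of $B_k'-EP_k'$ and of $B_k'-B_k-E(P_k'-P_k)$ have norm at most $\zeta$;*

(iii) *$\sum_ks_{kj}^2\le K^2$ for every $j$.*

PROOF: (i) The function in (2.4) is continuous, strictly convex in $d$ and strictly concave in $p$, on compact convex sets. Its saddle point is therefore unique and continuous in $\eta$. Since $D(0)=0$, the claim follows.

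(ii) By (H1), each entry of a difference quotient differs from that of $Je$ by at most $h/2+2\tau/h\le h$. There are at most $4N$ orthonormal vectors $e$, and $h\sqrt{4N}=\zeta$.

(iii) The increments of a row of $B$ are mutually orthogonal, and the final row has norm at most $K/2+\zeta\le K$. ∎

The complete method can now be stated.

**ALGORITHM A.**

STEP 0. Initialisation: Set $x=x^0$ and evaluate $\tilde f(x)$.

STEP 1. Refresh: Evaluate all gradients at $x$, and set $A=J$ and $i=0$. If $\theta(x)\le9/10$, stop and return $x$.

STEP 2. Search direction: Compute $\bar d$ by SOP and evaluate $\tilde f(x+\bar d/2)$.

STEP 3. Successful trial: If $\tilde F(x+\bar d/2)\le\tilde F(x)-1/20$, set $x:=x+\bar d/2$ and $i:=i+1$. Then go to Step 1 if $i=\lfloor K\rfloor$, and to Step 2 if not.

STEP 4. Unsuccessful trial: Otherwise keep $x$. Go to Step 1 with probability $1/K$, and to Step 2 with the remaining probability.

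Between refreshes $x$ moves by at most $K/2$, so (H1) gives the required bound on $E$. Algorithm A is a span algorithm, because the rows of $B$ lie in $V$, $\Pi$ only rescales vectors, and

$$d_k=\Pi(y_k-\eta_k\hat G_k),\qquad \hat G_k=(A+B_k)^\top p_k. \tag{2.5}$$

## 3. GLOBAL CONVERGENCE

In this section, we show that SOP nearly minimises $\ell$ with probability at least $1/2$, and then count evaluations. Put $S_k=\sum_jp_{kj}s_{kj}^2$. The correction in Step (v) produces a negative multiple of $S_k$, which pays for the error made in using $B_k$ in place of $E$.

**LEMMA 3.1.** *For every $j\in I$,*

$$\sum_k\eta_k\rho_{kj}\le1+\sum_k\Big(\eta_kp_k^\top\rho_k-\frac{\operatorname{KL}(p_k,q_k)}{\nu}-\frac{S_k}{16\nu K^2}\Big).$$

PROOF: Fix $k$ and put $\hat\rho=\tilde f(x)+(A+B_k)d_k$. Maximisation in (2.4) gives

$$p_{kj}=q_{kj}e^{\nu\eta_k\hat\rho_j}/\hat Z,\qquad \log\hat Z=\nu\eta_kp_k^\top\hat\rho-\operatorname{KL}(p_k,q_k).$$

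Let $w=\nu\eta_k(\rho_k-\hat\rho)$ and $\sigma_j=s_{kj}^2/(4K^2)\le1/4$. Since $y_k$ was adjoined in Step (ii), we have $\rho_k-\hat\rho=(B_k'-B_k)(d_k-y_k)$. Also $\|d_k-y_k\|^2\le2\delta$. Hence

$$w_j^2\le8\nu^2\delta^3s_{kj}^2\le\sigma_j/8.$$

The inequality $e^u\le1+u+u^2$, valid for $u\le1$, now gives

$$e^{w_j-\sigma_j}\le1+w_j-\sigma_j+2w_j^2+2\sigma_j^2\le1+w_j-\sigma_j/4.$$

As $Z_k=\hat Z\sum_jp_{kj}e^{w_j-\sigma_j}$, we obtain

$$\log Z_k\le\nu\eta_kp_k^\top\rho_k-\operatorname{KL}(p_k,q_k)-S_k/(16K^2).$$

Finally, $q_{N+1,j}\le1$ and Lemma 2.1(iii) imply $\nu\sum_k\eta_k\rho_{kj}\le\log m+1/4+\sum_k\log Z_k$. Division by $\nu$ completes the proof. ∎

**LEMMA 3.2.** *Let $\alpha_k=\|u_k-E^\top q_k\|$ and $\beta_k=\|v_k-E^\top p_k\|$. For $\|d\|\le1$,*

$$\sum_k\eta_kG_k^\top(d_k-d)\le\frac12+\sum_k\Big(-\frac12\|d_k-y_k\|^2+\frac{S_k}{25\nu K^2}+10\delta^2(\alpha_k^2+\beta_k^2)+\frac\delta{50}\Big).$$

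PROOF: The projections in Step (v) and (2.5) satisfy

$$2\eta_kG_k^\top(y_{k+1}-d)\le\|y_k-d\|^2-\|y_{k+1}-d\|^2-\|y_{k+1}-y_k\|^2,$$

$$2\eta_k\hat G_k^\top(d_k-y_{k+1})\le\|y_{k+1}-y_k\|^2-\|y_{k+1}-d_k\|^2-\|d_k-y_k\|^2.$$

Adding these and applying Young's inequality to $2\eta_k(G_k-\hat G_k)^\top(d_k-y_{k+1})$, we get

$$2\eta_kG_k^\top(d_k-d)\le\|y_k-d\|^2-\|y_{k+1}-d\|^2-\|d_k-y_k\|^2+\eta_k^2\|G_k-\hat G_k\|^2. \tag{3.1}$$

Now write

$$G_k-\hat G_k=(v_k-B_k'^\top p_k)+(B_k'-B_k)^\top q_k+(B_k'-B_k)^\top(p_k-q_k).$$

Since $P_k'v_k=v_k$ and $(P_k'-P_k)u_k=0$, Lemma 2.1(ii) bounds the norms of the first two terms by $\beta_k+\zeta$ and $\alpha_k+\zeta$.

For the third term put $a_j=|\sqrt{p_{kj}}-\sqrt{q_{kj}}|$. Then $|p_{kj}-q_{kj}|\le2a_j\sqrt{p_{kj}}+a_j^2$. The standard bound of the squared Hellinger distance by relative entropy gives $\sum_ja_j^2\le\operatorname{KL}(p_k,q_k)\le\nu\delta$. So the third term has norm at most

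$$\sum_j|p_{kj}-q_{kj}|s_{kj}\le2\sqrt{\nu\delta S_k}+\nu\delta K.$$

Consequently

$$\tfrac12\eta_k^2\|G_k-\hat G_k\|^2\le10\delta^2\big(\alpha_k^2+\beta_k^2+4\zeta^2+4\nu\delta S_k+\nu^2\delta^2K^2\big).$$

By (2.1), $40\nu\delta^3=1/(25\nu K^2)$ and $40\delta^2\zeta^2+10\nu^2\delta^4K^2\le\delta/50$. It remains to sum (3.1) over $k$. ∎

**PROPOSITION 3.1.** *With probability at least $1/2$, $\ell(\bar d)\le\ell^*+1/2$.*

PROOF: Let $d^*$ minimise $\ell$ on the unit ball, and put $X=\ell(\bar d)-\ell^*\ge0$. Since $P_k'd_k=d_k$, each entry of $\rho_k$ is within $\zeta$ of that of $\tilde f(x)+Jd_k$. Thus

$$\sum_k\eta_k\big(\ell(\bar d)-\zeta\big)\le\max_j\sum_k\eta_k\rho_{kj}$$

and

$$p_k^\top\rho_k\le\ell^*+\zeta+G_k^\top(d_k-d^*)+(E^\top p_k-v_k)^\top(d_k-d^*).$$

The last term, multiplied by $\eta_k$, has mean zero, because $\eta_k,d_k,p_k$ are chosen before $v_k$ is sampled. Combine Lemmas 3.1 and 3.2, discard the negative multiple of $S_k$ that remains, and use (2.3). The result is

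$$\mathbb E\sum_k(\eta_kX+D_k)\le\frac32+N\Big(4\delta\zeta+\frac{5\delta^2K^2}{b}+\frac\delta{50}\Big)\le\frac{N\delta}2.$$

Every summand on the left is nonnegative. If $X>1/2$, every summand is at least $\delta$ by Lemma 2.1(i). Markov's inequality finishes the proof. ∎

**THEOREM 3.1.** *Suppose that (H1) and (H2) hold. Let $r\ge1$, $K=\min\{r^{3/2},m^{1/3},T\}$ and $0\le\tau\le h^2/4$. Then Algorithm A almost surely stops, and the point it returns is $\varepsilon$-stationary. Its expected numbers of function and gradient evaluations are at most*

$$CrT\log^{2/3}m\qquad\text{and}\qquad C\big(m+m^{2/3}T+mTr^{-3/2}\big).$$

*Cutting it off at four times these bounds gives a span algorithm with the corresponding guarantee.*

PROOF: Call $x$ *terminal* if $\theta(x)\le9/10$. By (2.2), and since $2\tau\le1/10$, a terminal point satisfies (1.2).

If $x$ is not terminal, then $\ell(\bar d)\le\tilde F(x)-2/5$ with probability at least $1/2$. In that case (H1) and the convexity of $\ell$ give

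$$\tilde F(x+\bar d/2)\le\ell(\bar d/2)+\tfrac18+2\tau\le\tilde F(x)-\tfrac15+\tfrac18+2\tau\le\tilde F(x)-\tfrac1{20},$$

so the trial succeeds.

There are at most $20(T+2\tau)\le21T$ successful trials. Hence the expected number of trials at nonterminal points is at most $42T$. Each unsuccessful trial at a terminal point ends the algorithm with probability $1/K$, so the expected number of these is at most $K\le T$.

It follows that the expected numbers of trials and of refreshes are $O(T)$ and $O(T/K)$. A trial uses $O(N)=O(r\nu^{2/3})$ function evaluations and $2Nb=O(K^2+N)=O(m^{2/3})$ gradients. A refresh uses $m$ gradients, and $mT/K\le mTr^{-3/2}+m^{2/3}T+m$. The last assertion follows from Markov's inequality. ∎

## 4. LOWER BOUNDS ON GRADIENT EVALUATIONS

From now on $m\ge m_0$ and $T\ge T_0$, where $m_0,T_0$ are sufficiently large absolute constants. The letters used within SOP are free for other purposes. By scaling, it suffices to construct hard problems in which $L$ and $\varepsilon$ are absolute constants and $\Delta\le CS$, where $S=\lfloor cT\rfloor\le T$ is the number of *stages*. The starting point is the origin.

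Fix a nondecreasing $C^2$ function $\psi$ with $\psi=0$ on $(-\infty,1/2]$ and $\psi=1$ on $[1,\infty)$.

**THEOREM 4.1.** *A deterministic algorithm with guarantee $(N_f,N_g)$ has $N_g\ge cmT$, even if $\tau=0$.*

PROOF: The variables are $w\in\mathbb R^m$ and $x\in\mathbb R^{S+N_f+N_g+1}$. Let $\bar w$ be the mean of the entries of $w$. For orthonormal $u_1,\dots,u_S$, put $z_i=u_i^\top x$ and $z_0=1$. Given $a_{ij}\in[0,2]$ with $\sum_ja_{ij}=m$, define

$$f_j(w,x)=\sqrt m\,(w_j-\bar w)-\sum_{i=1}^S\psi(z_{i-1})(4+a_{ij}\arctan z_i)+\|x\|^2/16.$$

The gradients are $C$-Lipschitz, $F(0)\le0$ and $F\ge-8S$.

Suppose that $\|\sum_j\lambda_jg_j\|\le1/10$ for some $\lambda\in\Lambda$. The $w$ components give $\sqrt m\,\|\lambda-\mathbf 1/m\|\le1/10$, whence $\sum_j\lambda_ja_{ij}\ge9/10$ for every $i$. If $i\ge1$ were the first index with $z_i\le1$, the component along $u_i$ would be at most

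$$-\frac{9}{10(1+z_i^2)}+\frac{z_i}8<-\frac18.$$

So $z_S>1$ at every $(1/10)$-stationary point.

We choose the data while the algorithm runs. Divide the run into phases, each ending after $\lfloor m/2\rfloor$ gradient evaluations. In phase $i$, answer as if $z_l=0$ for $l\ge i$, and set $a_{ij}=0$ whenever gradient $j$ is requested. These answers involve neither $u_i,\dots,u_S$ nor any undetermined coefficient.

When phase $i$ ends, choose $u_i$ orthogonal to the earlier $u_l$ and to all $x$ queried so far. Give the undetermined $a_{ij}$ a common value such that $\sum_ja_{ij}=m$. This value is at most $2$, and all earlier answers remain correct.

If $N_g<S\lfloor m/2\rfloor$, the algorithm stops before phase $S$ ends. Complete the data in the same way, with the remaining $u_i$ also orthogonal to the output. Then $z_S=0$ at the output, and the algorithm fails. ∎

REMARK 1. In these problems the vectors $(g_j,-1)$, $j\in I$, are linearly independent at every point. The independence assumption behind the pivoting operation of [9] therefore does not remove the obstruction.

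For randomised algorithms we need a different family, which has a *wide* and a *long* version. Let $s$ be a positive integer, with $s\ge16$ in the long version. Put

$$p=\Big\lfloor\frac{m-1}4\Big\rfloor,\qquad K=\begin{cases}\sqrt s&\text{(wide)},\\ 2s^{3/2}&\text{(long)},\end{cases}\qquad D=2\lceil K\rceil,$$

and assume that $s\min\{D,S\}\le p$.

*Block* $b$ consists of the stages $i\le S$ with $(b-1)D<i\le bD$. Each block has its own $p$ labelled *nodes*. They are placed on a directed cycle, and $a^-$ denotes the predecessor of node $a$. Each stage $i$ owns an *arc* $G_i$ of $s$ consecutive nodes in its block, and different arcs are disjoint. The choice of cycles and arcs is called the *arrangement*.

The variables are a *clock* $t$, *keys* $z_1,\dots,z_S$, and one variable $y_a$ for each node. We write $\xi=(z,y)$ and set $z_0=1$, $z_{S+1}=0$. Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-5/4,1/4]$ and vanishes outside $(-3/2,1/2)$. Define

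$$\pi_i=\chi(t-i)\psi(z_{i-1}),\qquad \Gamma_i=\psi\Big(1-2\sum_{a\in G_i}(s^{-1/2}-y_a)_+^2\Big),\qquad \Phi(v)=4+2\arctan v,$$

$$\sigma(t)=\int_{-\infty}^t(1-|v|)_+\,dv,\qquad \kappa(t)=\int_0^t\Big(1-2\sum_{l\in\mathbb Z,\ l\le0}\sigma'(v-l)\Big)dv,$$

$$h=M\Big(\kappa(t)-2\sum_{i=1}^S\sigma(t-i)\psi(z_i)\Big)-\sum_{i=1}^S\Phi(z_i)\big(\psi(z_i)+\psi(z_{i+1})+\pi_i\Gamma_i\big). \tag{4.1}$$

Here $M$ is an absolute constant fixed in Lemma 4.2. Note that $\kappa'=-1$ for $t\le0$ and $\kappa'=1$ for $t\ge1$.

Stage $i$ *loads* all nodes of $G_i$ in the wide version, and only the first node of $G_i$ in the long version. Every node has two *walls*:

$$\omega_a=\begin{cases}6\pi_i-\sqrt s\,y_a&\text{if stage $i$ loads $a$},\\-\sqrt s\,y_a&\text{otherwise},\end{cases}\qquad \omega_a'=\begin{cases}0&\text{(wide)},\\ s^{3/2}\big((1-1/s)y_{a^-}-y_a\big)&\text{(long)}.\end{cases}$$

List the walls of block $b$ as $\omega_{b,1},\dots,\omega_{b,2p}$, in an order determined by the node labels alone.

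Fix an odd $C^2$ function $\operatorname{cl}_1$ that is concave and nondecreasing on $[0,\infty)$, is the identity on $[0,1]$, and is constant on $[2,\infty)$. Put $\operatorname{cl}(v)=36K^2\operatorname{cl}_1(v/(36K^2))$, and define

$$\varphi_{2pe+l}=h+\sum_{b\equiv e\ (\mathrm{mod}\ 2)}\chi(t/D-b)\operatorname{cl}(\omega_{b,l}),\qquad e\in\{0,1\},\quad 1\le l\le2p. \tag{4.2}$$

For $4p<j\le m$ put $\varphi_j=h$; there is at least one such $j$.

At any $t$, at most one of the factors $\chi(t/D-b)$ in (4.2) is nonzero. Call stage $i$ *current* if $t-i\in(-3/2,1/2)$. At most two stages are current, and the block of a current stage has $\chi(t/D-b)=1$.

The mechanism is as follows. When key $i-1$ is set and the clock is near $i$, the walls force the variables of $G_i$ upwards. This opens the gate $\Gamma_i$, which sets key $i$ and lets the clock advance. Wall gradients can be as large as $K$, but they are switched on and off over a distance of order $K$, so smoothness is preserved.

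**LEMMA 4.1.**

(i) *The $\varphi_j$ have $C$-Lipschitz gradients, bounded by a number $H\ge1$ independent of the arrangement. Moreover $\max_j\varphi_j(0)\le6$ and $\max_j\varphi_j\ge-CS$.*

(ii) *If $\pi_i=1$ and all walls in the block of stage $i$ are at most $1$, then $\Gamma_i=1$.*

(iii) *For every $(t,z)$ there is $y^*$ with $\|y^*\|\le14$ and $y^*_a\ge s^{-1/2}$ on the arcs of the current stages, at which all walls are nonpositive and $\omega_a\le-1$ for each node $a$ loaded by a current stage.*

PROOF: (i) Wherever $\Gamma_i\ne0$, the sum of squares defining it is at most $1/4$. Hence its first and second derivatives have norm at most $C$, the latter almost everywhere. Each summand of $h$ couples only neighbouring stages, and only boundedly many summands vary with $t$ near any point. So $\nabla h$ is $C$-Lipschitz.

A wall has gradient at most $K+C$ and Hessian at most $C$ in norm. Also $|\operatorname{cl}|\le CK^2$, $|\operatorname{cl}'|\le1$ and $|\operatorname{cl}''|\le C/K^2$. The Hessian of a term in the sum (4.2) is therefore at most $C(K^2/D^2+K/D+1)\le C$ in norm. The gradients are clearly bounded. The other claims follow from $h(0)=0$, $\kappa\ge-1$ and $\max_j\varphi_j\ge h$.

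(ii) Put $Y_a=\sqrt s\,y_a$. A node loaded by stage $i$ has $Y_a\ge5$, which settles the wide version. In the long version, $\omega_a'\le1$ means $Y_a+1\ge(1-1/s)(Y_{a^-}+1)$. Thus $Y_a+1\ge6(1-1/s)^{s-1}>2$ throughout $G_i$.

(iii) Let $y^*$ be the sum of vectors $y^i$ over the current stages. In the wide version, $y^i$ equals $7/\sqrt s$ on $G_i$. In the long version, it equals $7(1-1/s)^k/\sqrt s$ at the node $k$ places after the first node of $G_i$, for $0\le k<p$. All other entries are zero. Then $\|y^i\|\le7$, and substitution gives the inequalities. ∎

**LEMMA 4.2.** *There are absolute constants $\mu\in(0,1/60]$ and $M$ with the following property. If $\lambda\in\Lambda$ satisfies*

$$\Big\|\sum_j\lambda_j\nabla\varphi_j(t,\xi)+\mu(0,\xi)\Big\|\le\frac\mu2,\qquad \sum_j\lambda_j\big(\max_l\varphi_l-\varphi_j\big)\le\frac\mu2, \tag{4.3}$$

*then $z_S>1$.*

PROOF: In this proof the constants $C$ do not depend on $\mu$ or $M$. At the given $t$, write $\varphi_j=h+\chi_j\operatorname{cl}(\omega_j)$, taking $\chi_j=\omega_j=0$ if no wall is present. Put $\Omega=\max_j\chi_j\operatorname{cl}(\omega_j)\ge0$. Let $W$ be the total weight $\lambda_j$ of the walls that contain $\pi_i$ for a current stage $i$.

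*The node variables.* Take $y^*$ from Lemma 4.1(iii), let $\omega_j^*$ be the wall values there, and put $w=\|y-y^*\|$. The derivative $\partial h/\partial y_a$ is nonpositive. It vanishes unless $a$ belongs to a current stage and $y_a<s^{-1/2}\le y_a^*$. Hence $\nabla_yh^\top(y-y^*)\ge0$. Multiplying the $y$ part of the vector in (4.3) by $y-y^*$ gives

$$\sum_j\lambda_j\chi_j\operatorname{cl}'(\omega_j)(\omega_j-\omega_j^*)\le\mu(15w-w^2). \tag{4.4}$$

Terms with $\omega_j\ge0$ are nonnegative, and $\operatorname{cl}'(v)v\ge\operatorname{cl}(v)$ for $v<0$. By the second condition in (4.3), the left side of (4.4) is thus at least $-\mu/2$. So $w\le16$ and $\|y\|\le30$.

Every wall now has absolute value at most $36K$, and $\operatorname{cl}$ acts on it as the identity. The left side of (4.4) is then at least $\Omega-\mu/2+W$. Therefore

$$\Omega+W\le60\mu\le1. \tag{4.5}$$

*The keys.* The walls contribute at most $CW\le C\mu$ to the $z_i$ component in (4.3), and nothing if $z_i<1/2$. Moreover

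$$\partial h/\partial z_i\le-\Phi'(z_i)\big(\psi(z_i)+\psi(z_{i+1})+\pi_i\Gamma_i\big)\le0.$$

If $z_i<-1$, that component is less than $-\mu$, which is impossible. If $|z_i|\le1$, then $\Phi'(z_i)\ge1$, and so

$$\psi(z_i)+\psi(z_{i+1})+\pi_i\Gamma_i\le C\mu\le1/4 \tag{4.6}$$

once $\mu$ is small enough.

Suppose that $z_S\le1$, and let $i\ge1$ be the first index with $z_i\le1$. Then $\psi(z_l)=1$ for $l<i$. Repeated use of (4.6) gives $\psi(z_l)\le1/4$ for $l\ge i$.

*The clock.* If $t\in[i-1,i]$, then $\pi_i=1$. By (4.5) and Lemma 4.1(ii), $\Gamma_i=1$, contrary to (4.6).

Otherwise we use $\sum_{l\in\mathbb Z}\sigma'(t-l)=1$. The $t$ derivative of the first term of (4.1) is $-M$ for $t<i-1$, and is at least $M/2$ for $t>i$. All other contributions to the $t$ component in (4.3) are bounded by $C(1+K/D)\le C$. A sufficiently large $M$ gives a contradiction. ∎

We next record which coordinates of $\xi$ an algorithm can have discovered. Initially no coordinate is *exposed*. Function evaluations expose nothing. A gradient evaluation of index $j$ at clock value $t$ has two effects.

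**(E1)** If $\varphi_j$ contains a wall of node $a$ in block $b$, and $\chi(t/D-b)\ne0$, then $y_a$ is exposed. In the long version so is $y_{a^-}$. We say that the evaluation *involves* block $b$.

**(E2)** If $z_i$ is the first unexposed key and at least $s/2$ nodes of $G_i$ are exposed, then $z_i$ and all of $G_i$ are exposed. This rule is repeated as long as it applies.

Let $\xi^\circ$ be $\xi$ with its unexposed coordinates replaced by zero. Suppose that these coordinates have absolute value less than $\alpha$, where $\alpha\le s^{-1/2}/4$. If $z_i$ is the first unexposed key, then $\psi(z_l)=0$ for $l\ge i$. Also $\Gamma_i=0$, because its sum of squares is at least $9/32$. So $h$ and the $\pi_l$ are independent of the unexposed coordinates on this set. After (E1) and (E2) have been applied for index $j$, it follows that

$$\nabla\varphi_j(t,\xi)=\nabla\varphi_j(t,\xi^\circ),\quad\text{and its unexposed components vanish.} \tag{4.7}$$

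The problem presented to the algorithm is

$$f_j(t,x)=\varphi_j(t,\xi)+\frac\mu2\|x\|^2,\qquad \xi=U^\top\rho(x),\qquad \rho(x)=\psi(2-\|x\|/R)\,x. \tag{4.8}$$

Here $x\in\mathbb R^{n'}$, $R$ is large, and $U$ has independent $\mathcal N(0,1/n')$ entries. The arrangement may be random, independently of $U$. In a *simulated run*, gradients of (4.8) are computed with $\nabla\varphi_j(t,\xi^\circ)$ in place of $\nabla\varphi_j(t,\xi)$. Function evaluations are treated according to one of three cases.

(a) *Wide version.* Both the true and the simulated run receive exact values.

(b) *Long version, $\tau>0$.* Let $[\xi]$ be $\xi$ with all entries of absolute value less than $\alpha$ set to zero. The true run receives $\tilde f_j=\varphi_j(t,[\xi])+\mu\|x\|^2/2$, which is admissible for small enough $\alpha$ by Lemma 4.1(i). The simulated run uses $[\xi^\circ]$ instead of $[\xi]$.

(c) *Long version, span algorithm.* Here $U$ and $\rho$ are replaced by identity maps. The true run receives exact values, and the simulated run uses $\xi^\circ$ in $\varphi_j$.

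**LEMMA 4.3.** *Consider an algorithm with guarantee $(N_f,N_g)$ in one of the cases (a)–(c). In (a) and (b), let $R$ and then $n'$ be sufficiently large. Then the simulated run exposes $z_S$ with probability at least $1/4$.*

PROOF: We begin with (a) and (b). For large $n'$, the event $\|U^\top U-\mathrm{Id}\|\le\mu/(4H)$ has probability at least $9/10$. We have $\|\rho\|\le2R$, $\|\rho'\|\le C$ and $\|\rho''\|\le C/R$. On this event, and for $R\ge H$, problem (4.8) satisfies (H1) with an absolute constant $L\ge1$ and has initial gap at most $CS$.

Take $\varepsilon=\mu/8$. If $\|x\|\ge R$, every convex combination of the gradients has norm at least $\mu R-CH$, which exceeds $1$ for large $R$. So an $\varepsilon$-stationary point has $\|x\|<R$, where $\rho$ is the identity. Multiplying the $x$ part of its residual by $U^\top$ gives (4.3). Thus $z_S>1$ at that point.

Count the output as a further query, so that there are at most $Q=N_f+N_g+1$ queries. Fix a column $u$ of $U$ and condition on all other randomness. Until its coordinate is exposed, the simulated run depends on $u$ only through the products $u^\top\rho(x)$ at the query points, by (4.7).

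Apply Gram-Schmidt to these vectors $\rho(x)$. Each new direction is determined by the earlier products, so its product with $u$ is conditionally $\mathcal N(0,1/n')$. The squared norm of the projection of $u$ onto these directions has mean at most $Q/n'$. By Markov's inequality, the probability that $|u^\top\rho(x)|\ge\alpha$ at some query before exposure is at most $4R^2Q/(n'\alpha^2)$.

The number of columns does not depend on $n'$. So for large $n'$, with probability at least $9/10$, all unexposed coordinates stay below $\alpha$ in absolute value. In that event the true and simulated runs coincide, by (4.7), and an output with $z_S>1$ requires $z_S$ to be exposed. The probability of exposure is therefore at least $\frac12\cdot\frac9{10}-\frac1{10}>\frac14$.

In case (c), induction using (4.7) shows that every query and the output satisfy $\xi=\xi^\circ$. The two runs coincide, and Lemma 4.2 applies directly. ∎

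**THEOREM 4.2.** *Every randomised algorithm with guarantee $(N_f,N_g)$ has*

$$N_g\ge c\,(m+m^{2/3}T),$$

*even if $\tau=0$, and however large $N_f$ is.*

PROOF: In the wide version, (E1) exposes at most one node per gradient evaluation. Exposing $z_S$ requires $s/2$ such nodes in each of $S$ disjoint arcs. Hence $N_g\ge Ss/2$ by Lemma 4.3.

Since $D\le4\sqrt s$, we may take $s=\lfloor(p/4)^{2/3}\rfloor$, which gives $N_g\ge cm^{2/3}T$. If $S>p$, this bound is also at least $cm$. If $S\le p$, the choice $s=\lfloor p/S\rfloor$ gives $N_g\ge p/4$. ∎

## 5. THE COST IN FUNCTION EVALUATIONS

In this section, we use the long version with a uniformly random arrangement. A function evaluation shows which wall follows an exposed node. The next lemma says, in effect, that an algorithm must either follow the arcs one node at a time or inspect a fixed fraction of the gradients in a block.

**LEMMA 5.1.** *In case (b) or (c), suppose that*

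$$Ds\le\frac p{3000},\qquad \frac{16N_f}s+\frac{3000DN_g}p\le\frac S2. \tag{5.1}$$

*Then the simulated run exposes $z_S$ with probability at most $1/10$.*

PROOF: Stage $i$ *starts* when $z_{i-1}$ is exposed, or at the outset if $i=1$. It *ends* when $z_i$ is exposed. Call it *cheap* if it ends, contains at most $s/16$ function evaluations, and at most $p/3000$ gradient evaluations have involved its block by its end.

If $z_S$ is exposed, (5.1) implies that at least $S/2$ stages are cheap. By Markov's inequality, it is enough to show that a fixed stage $i$ is cheap with probability at most $1/20$.

Condition on $U$, the random choices of the algorithm, the arrangements of the other blocks, and the sequences of nodes forming all arcs other than $G_i$. There remain the cycle of this block and the first node $a$ of $G_i$. Consider the auxiliary distribution in which the cycle is uniform among those containing the other arcs, and $a$ is independent and uniform among all $p$ nodes. The true distribution is obtained by conditioning on $G_i$ being disjoint from the other arcs. That event has probability at least $1-2Ds/p\ge1/2$. We may therefore use the auxiliary distribution at the cost of a factor $2$.

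Modify the run so that $z_i$ is never exposed and $\Gamma_i$ is replaced by zero. Stop it before either limit in the definition of a cheap stage is exceeded, or at the start of stage $i$ if $a$ lies in another arc. If stage $i$ is cheap, the modified run agrees with the original one until the end of that stage. It therefore exposes at least $s/2$ nodes of $G_i$ by (E1).

The modified run depends on $a$ only from the start of stage $i$, since before then $\pi_i=0$ at $\xi^\circ$. It depends on the cycle only through the following questions, which we ask when the answer is not already known.

* At a gradient evaluation involving the block, ask for the predecessor of the node concerned.
* At a function evaluation, ask for the successor of every exposed node of the block.

The other arcs and their outgoing edges account for at most $Ds$ known edges of the cycle. Each gradient evaluation accounts for at most two more. So at most $p/1000$ edges are ever known. They divide the cycle into paths, some consisting of a single node. Given the history, these paths are in uniformly random cyclic order.

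Call the $s-1$ edges within $G_i$ *inner*. When stage $i$ starts, $a$ is independent of the cycle and the history. The expected number of inner edges known at that time is thus at most $s/1000$.

After that time, call the path containing $a$ the *root*. Call a question *direct* if it asks for the successor of the last node of the root. In each function evaluation, ask the other questions first. They do not change the last node of the root, and afterwards every other exposed node has a known successor. Hence each function evaluation needs at most one direct question.

Any other question finds an inner edge with conditional probability at most $2s/p$. Indeed, if it concerns a node outside the root, the path of that node must be among the $s$ paths following the root, and there are at least $p/2$ paths besides the root. If it asks for the predecessor of the first node of the root, it cannot find an inner edge, because the root is too short to wrap around the cycle.

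Let $Y$ count the inner edges known at the start of stage $i$ or found later by questions that are not direct, with $Y=0$ if the stage never starts. We have shown that

$$\mathbb E\,Y\le\frac s{1000}+\frac p{1000}\cdot\frac{2s}p=\frac{3s}{1000}.$$

Every node exposed by (E1) lies on a known edge. If stage $i$ is cheap, at least $(s/2-2)/2$ inner edges are therefore known, and at most $s/16$ of them come from direct questions. Thus $Y\ge3s/16-1\ge s/8$. By Markov's inequality, the stage is cheap with probability at most $2\cdot24/1000<1/20$. ∎

**THEOREM 5.1.** *Let $r\ge1$. Suppose that a randomised algorithm has guarantee $(N_f,N_g)$ with $N_f\le rT$, and that either $\tau>0$ or it is a span algorithm. Then*

$$N_g\ge c\,\big(m+m^{2/3}T+mTr^{-3/2}\big),$$

*where $c$ does not depend on $\tau$.*

PROOF: In view of Theorem 4.2, we need only prove $N_g\ge cmTr^{-3/2}$ for $r\le m^{2/9}$. Take the long version with $s=\lceil64rT/S\rceil$. Then

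$$16\le s\le Cr,\qquad D\le Cr^{3/2},\qquad Ds\le Cm^{5/9}\le p/3000,$$

the last inequality because $m\ge m_0$. By Lemmas 4.3 and 5.1, the second condition in (5.1) must fail. Since $16N_f/s\le S/4$, we conclude that $N_g>pS/(12000D)\ge cmTr^{-3/2}$. ∎

**COROLLARY 5.1.** *Let one function evaluation cost as much as $\gamma$ gradient evaluations, where $0<\gamma\le m$. Consider either span algorithms with $\tau=0$, or all randomised algorithms with a sufficiently small $\tau>0$ independent of $n$. Then the least cost $\gamma N_f+N_g$ of a guarantee lies between $c\,\mathcal B$ and $C\mathcal B\log^{2/3}m$, where*

$$\mathcal B=m+\big(m^{2/3}+m^{2/5}\gamma^{3/5}\big)T.$$

PROOF: Put $r=(m/\gamma)^{2/5}$, so that $\gamma r=mr^{-3/2}=m^{2/5}\gamma^{3/5}$. Theorem 3.1 gives the upper bound. The lower bound follows from Theorem 5.1 if $N_f\le rT$, and from Theorem 4.2 otherwise. ∎

## 6. CONCLUDING REMARKS

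In this paper, we have shown that the number of gradients needed for nonconvex minimax problems of unrestricted dimension has order $mT$ for deterministic algorithms and $m+m^{2/3}T$ for randomised ones. Under the conditions of Theorem 5.1, a large saving in gradients forces extra function evaluations, which is a worst-case counterpart of the observation in [9]. Under the conditions of Corollary 5.1, the basic method with all $m$ constraints has optimal order when $\gamma$ is of order $m$. It is beaten by a power of $m$ when $\gamma\le m^{1-c}$ and $T\ge m^c$.

The results concern evaluations only. The subproblems (2.4) contain all $m$ stored rows and are assumed to be solved exactly, and no numerical experiments have been made. The hard problems have high dimension and large gradients, so bounds on either may allow further savings.

We do not know whether Theorem 5.1 holds for algorithms that both receive exact values and leave the span of the gradients. Such algorithms can estimate inner products between gradients from differences in random directions, and this would reveal the cycles in our construction. Theorems 4.1 and 4.2 are free of this restriction.
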